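# Update Orders in Heterogeneous-Agent Mirror Learning: How Much Randomness Is Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

*Heterogeneous-Agent Mirror Learning* (HAML) trains cooperating agents one after another, and its convergence theorem requires a fresh random order in every round. We determine how far this requirement can be weakened in finite games with exact updates, when the law of the orders is fixed independently of the game and the initial policy. For a class of regular HAML algorithms that includes HATRPO, we compute the worst-case probability of three Nash guarantees under an arbitrary law. With at least three agents, ensuring that all limit points are Nash equilibria requires a positive entropy rate. A Nash value is ensured by arbitrarily rare reshuffling, but by no generator with a finite seed. We then show that HATRPO itself needs randomness. For any $n\ge3$ agents, any trust-region radius and any discount factor in $(0,1)$, a single four-state game defeats *every* deterministic sequence of orders. From a fully mixed initial policy that depends on the sequence, all updates are unique, some agent can always gain a fixed amount, and the return converges to a value below that of every Nash equilibrium. For each periodic sequence, a suitable game shows this failure on an open set of initial policies.

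## 1 Introduction

Sequential updates give cooperative *multi-agent reinforcement learning* (MARL) a monotonic improvement property, because each agent accounts for the changes already made by its teammates. The idea underlies HATRPO and HAPPO [2], and Kuba et al. [1] developed it into the HAML template. Their fundamental theorem states that the return improves monotonically, that values and returns converge to those of a *Nash equilibrium* (NE), and that all limit points of the policies are equilibria.

Monotonic improvement holds in any order. For the remaining statements, the template draws the order afresh in every round, from a distribution that is positive on all $n!$ permutations. Kuba et al. remark that they needed this to establish convergence [1, Section 4.2]. The remark leaves open whether the algorithms themselves need it. One might expect it to be enough to rotate the agents, to cycle through all permutations, or to use a sufficiently irregular deterministic sequence.

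In this paper, we show that none of these is enough once there are three agents, and we identify what is. We work with finite games, exact updates, and laws of orders that do not depend on the game or the initial policy. Theorem 1 treats every such law, including history-dependent ones. For regular HAML algorithms (Definition 1), it expresses the worst-case probability of each Nash guarantee through one quantity: the conditional probability of the least likely next mover, other than the agent who has just moved. Among its consequences, the $n!$ permutations can be reduced to $n-1$ under i.i.d. sampling, and no further.

The lower bounds in Theorem 1 use drift functionals built for the purpose. Theorem 2 needs no such freedom. It gives one game in which HATRPO fails under every deterministic sequence of orders, with only the initial policy depending on the sequence. To our knowledge, failure of exact HATRPO was not previously known even for a fixed order.

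## 2 Problem Formulations

We consider a finite cooperative Markov game $\langle\mathcal N,\mathcal S,\mathcal A,r,P,\gamma,d\rangle$ with $n\ge2$ agents and a positive initial distribution $d$. A joint policy $\pi=(\pi^1,\dots,\pi^n)$ has value functions $V_\pi,Q_\pi$, return $J(\pi)=\sum_sd(s)V_\pi(s)$, and unnormalised discounted state distribution $\rho_\pi$. A policy written in place of an action denotes an expectation over that action. The policy $\pi$ is an NE if no agent can increase $J$ alone. It is *fully mixed* if every action has positive probability in every state.

Learning proceeds in rounds $k=0,1,\dots$, with orders $\sigma_k\in\mathrm{Sym}(n)$. Concatenating the orders gives the sequence of *movers* $i_1,i_2,\dots$. We write $z_t$ for the joint policy after $t$ moves, so that round $k$ starts at $\pi_k=z_{kn}$. When agent $i$ moves in round $k$ and the current joint policy is $z$, HAML replaces its policy by a solution of

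$$
\max_{p\in\mathcal U^i_{\pi_k}}\ \sum_s\beta_{\pi_k}(s)\Big[Q_{\pi_k}(s,p,z^{-i})-Q_{\pi_k}(s,z)-\mathfrak D^i_{\pi_k}\big(p(\cdot|s)\,\big|\,s,z^{\rm pre}\big)\Big].\tag{1}
$$

Here $\beta$ is the sampling distribution, $\mathcal U$ the neighbourhood, $\mathfrak D$ the drift, and $z^{\rm pre}$ the ordered list of policies already updated in this round. Ties may be resolved by any rule that does not look at future movers.

**Definition 1.** An algorithm of the form (1) is *regular* if the following hold.

1. The distribution $\beta_\pi$ is positive and continuous in $\pi$.
2. The drift is finite, non-negative and jointly continuous in its policy arguments. It vanishes at $p(\cdot|s)=\pi^i(\cdot|s)$, as do its directional derivatives in $p$.
3. The set $\mathcal U^i_\pi$ is compact, and resetting a member to $\pi^i$ at one state gives another member. There is $\eta_0>0$ such that $(1-\eta)\pi^i+\eta p\in\mathcal U^i_\pi$ for all $\pi$, $p$ and $\eta\in[0,\eta_0]$.

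The template in [1] allows more general neighbourhoods and a separate state distribution for the drift. Our positive results assume regularity. The algorithms in our negative results are both regular and HAML instances in the sense of [1].

Following [1, Section 4.3], *HATRPO* has zero drift, $\beta_\pi=(1-\gamma)\rho_\pi$, and

$$
\mathcal U^i_\pi=\Big\{p:\ \sum_s\rho_\pi(s)\,\mathrm{KL}\big(\pi^i(\cdot|s),p(\cdot|s)\big)\le\delta\Big\}.
$$

It is regular, since $\mathrm{KL}(\pi^i,(1-\eta)\pi^i+\eta p)\le-\log(1-\eta)$ at every state.

## 3 The State of Affairs in Update Ordering

### 3.1 Predictability *vs.* Randomness

A predictable order is dangerous because a profitable deviation can be passed among the agents so that its owner never gets to use it. The following one-shot *relay game* makes this precise.

Agent $i$ plays either $\mathsf{exit}$ or a *token* $w^i\in\mathbb F_2^n$ whose $i$-th coordinate is zero. Write $e_j$ for the unit vectors. Agent $j$ is *marked* if the $j$-th coordinate of $e_1+\sum_iw^i$ is one. This does not depend on $j$'s own token. Let $M_j(a^{-j})$ be one if all other agents play tokens and these mark $j$, and zero otherwise. The joint reward is

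$$
R(a)=\sum_j\mathbf 1[a^j=\mathsf{exit}]\,\big(M_j(a^{-j})-\kappa\big),\qquad\kappa=\frac1{2n}.\tag{2}
$$

In the *even* relay game, only tokens with an even number of ones are allowed.

**Proposition 1 (Trap of Predictability).** *Consider the even relay game with $n\ge3$.*

1. *Every NE, pure or mixed, has positive expected reward.*
2. *For every sequence of orders there is a sequence of token profiles in which only the mover changes its token, exactly one agent is marked at each time, and the marked agent is never the next mover. If the orders have period $T$ rounds, the profiles can be chosen to repeat every $2T$ rounds.*

The proof is in Appendix A. Along this sequence every move is a best response and the reward stays zero, although the marked agent could gain $1-\kappa$. However, the movers are indifferent among their tokens, so agents who keep their action in a tie would escape. Our task is to produce the same behaviour with uniquely determined updates.

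### 3.2 A Second Look at Known Guarantees

**Sequential MARL.** The Nash convergence theorems in [1, 2], and Theorem 14 of the journal treatment [3], draw the order at random. Recent extensions retain the assumption that each permutation has a fixed positive probability [4]. Wang et al. [5] study rules that choose the order during training. Le and Ta [6] state an approximate equilibrium bound, for fixed or permuted orders, for a different update with a KL penalty.

**Coordinate methods.** The closest classical result is Powell's example [7], in which cyclic minimisation over three coordinates stays away from stationary points. The relay game follows his idea of circulating among non-stationary points of a level set. Two blocks, or a proximal term, are known to prevent this behaviour [8]. Powell's example concerns the cyclic order. We treat all sequences in one finite game, and then all laws on sequences.

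**Learning in potential games.** Lin et al. [9] construct a common-payoff game in which simultaneous regret matching keeps a positive Nash gap, while alternating regret matching converges in every order. Two devices in their construction also appear in ours: unused actions that expose a gap, and nested intervals that encode infinitely many choices in one initial value. The second is a standard tool of one-dimensional dynamics [10].

## 4 The Randomness That HAML Needs

### 4.1 Setting up Schedules

A *schedule* is an arbitrary probability law on $(\sigma_k)_{k\ge0}$. It is fixed before the game, the algorithm and the initial policy are chosen.

**Definition 2.** The *exposure* after $t\ge1$ moves is

$$
q_t=\min_{j\ne i_t}\Pr(i_{t+1}=j\mid i_1,\dots,i_t).
$$

If the last mover hands a profitable deviation to another agent, then $q_t$ is the smallest possible risk that this agent moves next. We pair three guarantees with three events.

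| Guarantee | Event |
|---|---|
| $N_1$: $\lim_kV_{\pi_k}$ is the value function of an NE | $E_1$: $\sum_tq_t=\infty$ |
| $N_2$: some limit point of $(\pi_k)$ is an NE | $E_2$: $\sum_kq_{kn}=\infty$ |
| $N_3$: every limit point of $(\pi_k)$ is an NE | $E_3$: $\liminf_kq_{kn}>0$ |

Guarantees $N_1$ and $N_3$ are Properties 2 and 4 of the fundamental theorem in [1].

### 4.2 Theoretical Properties of Schedules

We first record what holds in every order.

**Lemma 1 (The Mover's Gap Vanishes).** *For a regular algorithm and any sequence of orders, $V_{\pi_k}$ is non-decreasing and converges to a limit $V_\infty$. Put $Q_\infty=r+\gamma PV_\infty$ and*

$$
g^j(z)=\max_{s,a}\big[Q_\infty(s,a,z^{-j})-V_\infty(s)\big],\qquad g=\max_jg^j.
$$

*Then $g^{i_t}(z_{t-1})=g^{i_t}(z_t)$, and the upper limit of this sequence is at most zero. Every limit point $z$ of $(z_t)$ has $V_z=V_\infty$, and it is an NE if $g(z)\le0$.*

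A persistent gap must therefore belong to an agent who neither has just moved nor moves next. The next theorem shows that this obstruction determines the worst case exactly.

**Theorem 1 (Exact Conditions on the Schedule).** *Let $n\ge2$, fix any schedule, and let $m\in\{1,2,3\}$. For every finite game, regular algorithm and initial policy, $N_m$ holds almost surely on $E_m$. Moreover,*

$$
\inf\ \Pr(N_m)=\Pr(E_m),
$$

*where the infimum is over finite games, regular algorithms and initial policies. It is approached by one-state games, unrestricted neighbourhoods and drifts convex in the new policy, through failing runs on which every update is unique. For $m=1$, the limiting return of these runs is below the return of every NE.*

Both proofs are in Appendix B. We say that a schedule *ensures* $N_m$ if this infimum equals one.

**Corollary 1.**

1. *An i.i.d. schedule ensures $N_3$ if and only if every agent is first in some order of its support or last in all of them. The smallest such support has $n-1$ orders.*
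2. *If $n\ge3$ and a schedule ensures $N_3$, its Shannon entropy satisfies $\liminf_K\mathrm{Ent}(\sigma_0,\dots,\sigma_{K-1})/K>0$.*
3. *Drawing a fresh uniform order on any fixed infinite set of rounds ensures $N_1$ and $N_2$.*
4. *If $n\ge3$ and a schedule is supported on countably many sequences, then $\inf\Pr(N_1)=0$. This includes every generator with a finite seed.*

With two agents, a fixed order ensures all three guarantees. Alternating between $(1,2)$ and $(2,1)$ gives $q_{2k}=0$, and so does not even ensure $N_2$.

### 4.3 An Existing HAML Instance: HATRPO

Theorem 1 does not by itself exclude that a particular algorithm works with a well-chosen deterministic sequence. We now exclude this for HATRPO.

Say that a run *fails with margin $c$* if:

- all its policies are fully mixed and all its updates are unique;
- at every $\pi_k$, some agent can increase $J$ by at least $c$;
- $J(\pi_k)$ increases to zero, while every NE of the game has positive return.

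**Theorem 2 (One Game Defeats Every Sequence).** *Let $n\ge3$, $\delta>0$ and $\gamma\in(0,1)$.*

1. *There are a four-state game and $c>0$ such that, for every sequence of orders, exact HATRPO fails with margin $c$ from some initial policy.*
2. *For every periodic sequence of orders, there are a four-state game and $c>0$ such that exact HATRPO fails with margin $c$ from a non-empty open set of initial policies.*

The proof is in Appendix C. It uses the fact that HATRPO spends its whole trust region however small the advantages are. One state hosts the relay game. In two later states, agents 1 and 2 make mistakes with small probabilities $x$ and $y$. These mistakes break the ties among tokens, and the ratio $x/y$ decides which tokens are preferred.

Both probabilities shrink in every round. Their rates of decay are set by the Lagrange multipliers of the two trust regions, which in turn depend on $x/y$. We arrange this feedback so that the initial ratio can encode any infinite sequence of token profiles, including the one from Proposition 1.

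### 4.4 Scope of the Results

Part 1 of Theorem 2 cannot hold on open sets for all sequences. Indeed, fix the game and apply Theorem 1 to a countable dense set of initial policies. For almost every uniformly shuffled sequence, all of these runs satisfy $N_3$.

Lemma 1 also shows two ways to avoid randomness. A scheduler may inspect the game and put an agent with the largest advantage first. Alternatively, a regular algorithm may use a drift that vanishes only at the old policy. The drift of each step is at most $\|V_{\pi_{k+1}}-V_{\pi_k}\|_\infty$, so the steps then vanish and every order gives $N_3$. This is the proximal argument of [8].

We make no claim about HAPPO, whose clipping drift need not be regular at the boundary of the simplex, or about sampled updates.

## 5 Conclusion

For regular HAML algorithms in finite games, we determined which schedules ensure each of three Nash guarantees. Random orders can have small support, and they can be very rare if a Nash value is all that is wanted. With three or more agents they cannot be replaced by any sequence fixed in advance, even for exact HATRPO with fully mixed policies and unique updates. Whether HATRPO alone requires the full conditions of Theorem 1 remains open.

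## A Proof of Proposition 1

**Part 1.** Fix an NE. Let $\xi_j$ be the exit probability of agent $j$, and let $\bar M_j=\mathbb E M_j$. The expected reward is $\sum_j\xi_j(\bar M_j-\kappa)$.

If nobody exits, the number of marked agents is always odd. Some $j$ then has $\bar M_j\ge1/n>\kappa$ and gains by exiting. Hence $Z=\{j:\xi_j>0\}$ is non-empty.

For $j\in Z$, exiting is at least as good as any token $w$, so

$$
\bar M_j-\kappa\ \ge\ \sum_{l\ne j}\xi_l\,\mathbb E[M_l\text{ when }j\text{ plays }w]\ \ge\ 0.
$$

The expected reward is thus non-negative. Suppose it is zero. Then $\bar M_j=\kappa$ for all $j\in Z$, and the middle sum vanishes for every $w$. A second agent $l\in Z$ would therefore have $\bar M_l=0$, contradicting $\bar M_l=\kappa$. So $Z=\{j\}$.

Choose two further agents $l,l'$. By adding $e_j+e_{l'}$ to its token, agent $l$ changes $\bar M_j$ to $1-\kappa$. This raises the reward to $\xi_j(1-2\kappa)>0$, a contradiction.

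**Part 2.** Let $i_0$ be the last mover of a period if the sequence is periodic, and any agent otherwise. For $t\ge0$, let $j_t$ be the least agent outside $\{i_t,i_{t+1}\}$. Start with all tokens zero, except that a third agent holds $e_1+e_{j_0}$ if $j_0\ne1$.

At move $t$, agent $i_t$ adds $e_{j_{t-1}}+e_{j_t}$ to its token. This is allowed because $i_t\notin\{j_{t-1},j_t\}$. After $t$ moves, exactly $j_t$ is marked. In the periodic case, each increment occurs an even number of times in two periods. ∎

## B Proof of Theorem 1

### B.1 Proof of Lemma 1

Monotonicity follows as in [1]. At a maximiser of (1), the bracket is non-negative at every state, since otherwise resetting that state would improve the objective. Thus $Q_{\pi_k}(s,z_t)$ is non-decreasing during round $k$. By the policy improvement theorem,

$$
V_{\pi_k}(s)\le Q_{\pi_k}(s,z_t)\le V_{\pi_{k+1}}(s)\qquad(kn\le t\le(k+1)n).\tag{3}
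$$

The bounded sequence $V_{\pi_k}$ therefore converges, and $Q_{\pi_k}\to Q_\infty$. The optimal value of (1) is at most $\|V_{\pi_{k+1}}-V_{\pi_k}\|_\infty$, so it tends to zero.

By (3), a limit point $z$ satisfies $Q_\infty(s,z)=V_\infty(s)$ for all $s$, and hence $V_z=V_\infty$. If $g(z)\le0$, each agent satisfies its Bellman optimality equation against the others, so $z$ is an NE.

The function $g^j$ does not depend on $z^j$, which gives the stated equality. Suppose that $g^{i_t}(z_{t-1})\ge\varepsilon>0$ infinitely often. Pass to a subsequence on which the mover $i$, its ordered predecessors and the maximising pair $(s,a)$ are fixed, and on which $\pi_k$ and $z_{t-1}$ converge.

Consider the trial policy that mixes $\pi_k^i(\cdot|s)$ with action $a$, with weight $\eta\le\eta_0$, and leaves other states unchanged. It is feasible. Its objective converges to at least $\beta(s)(\eta\varepsilon-D(\eta))$, where $\beta(s)>0$ is the limiting weight and $D(\eta)$ the limiting drift. By regularity, $D(\eta)=o(\eta)$. The limit is thus positive for small $\eta$, a contradiction. ∎

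### B.2 Sufficiency

We use Lévy's conditional Borel–Cantelli lemma [11, Section 12.15]. If $(\mathcal F_t)$ is a filtration and $B_t\in\mathcal F_{t+1}$, then almost surely $B_t$ occurs infinitely often if and only if $\sum_t\Pr(B_t\mid\mathcal F_t)=\infty$.

Let $\mathcal F_t$ be generated by the first $t$ movers. For an agent $j$ and a rational $\varepsilon>0$, Lemma 1 shows that the events $\{g^j(z_t)\ge\varepsilon,\ i_{t+1}=j\}$ occur finitely often. Their conditional probabilities are therefore almost surely summable. The lemma also shows that, for large $t$, an agent with $g^j(z_t)\ge\varepsilon$ differs from $i_t$. Summing over $j$ gives

$$
\sum_tq_t\,\mathbf 1[g(z_t)\ge\varepsilon]<\infty\qquad\text{almost surely.}
$$

It follows that $\liminf_tg(z_t)\le0$ on $E_1$, that $\liminf_kg(\pi_k)\le0$ on $E_2$, and that $\limsup_kg(\pi_k)\le0$ on $E_3$. Compactness, continuity of $g$ and Lemma 1 give the three guarantees.

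### B.3 Running a Plan with Unique Updates

Take either version of the relay game. Add an action $\mathsf{idle}$, which is not a token, and consider the one-state game with

$$
r(a)=R(a)-\#\{j:a^j=\mathsf{idle}\}.
$$

Any token strictly dominates $\mathsf{idle}$. Hence, in the even version with $n\ge3$, every NE still has positive return.

A *history* $h$ is a finite prefix of the movers of some sequence of orders. A *plan* assigns a token profile $w(h)$ to each history, with $w(\varnothing)=0$, so that $w(hi)$ and $w(h)$ differ at most in agent $i$'s token. Move $t$ is a *hit* if $w(i_1\dots i_{t-1})$ marks $i_t$.

**Lemma 2.** *For every plan and integer $T$, there are an initial policy and a regular algorithm, with unrestricted neighbourhoods and convex drift, with the following property. Along every sequence with no hit after move $T$, all updates are unique and the distance from $z_t$ to the pure profile $w(i_1\dots i_t)$ tends to zero.*

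*Proof.* **Step 1: the intended policies.** Choose distinct numbers $\alpha_h\in(0,1)$ such that longer histories get smaller numbers, $\alpha_h\to0$ as $|h|\to\infty$, and $\alpha_h\ge1-\kappa$ for $|h|\le T$. Let $h_j$ be the longest prefix of $h$ that ends in $j$, or the empty history if there is none.

In the joint policy $z(h)$, agent $j$ idles with probability $\alpha_{h_j}$ and otherwise plays $w^j(h)$. Each agent moves in every round, so these idle probabilities tend to zero uniformly as $|h|\to\infty$.

The smallest idle probability in $z(h)$ is $\alpha_h$. Each $z(h)$ is therefore at positive distance from the set of all the others. Choose disjoint balls around these points, of radii at most $\alpha_h$. Choose continuous functions $\chi_h$ with values in $[0,1]$, supported in these balls, with $\chi_h(z(h))=1$.

**Step 2: one update.** Call $(h,i)$ *safe* if $hi$ is a history and either $|h|<T$ or $w(h)$ does not mark $i$. In both cases $\bar M_i\le\kappa$ at $z(h)$. A displacement $\zeta$ of agent $i$'s policy then gains at most $-\zeta(\mathsf{idle})$, with equality if the new policy does not exit.

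Put $\zeta^*=z^i(hi)-z^i(h)$, $c=-\zeta^*(\mathsf{idle})>0$ and $\tau(\zeta)=-\zeta(\mathsf{idle})/c$. Let $\psi(\tau)$ equal $0$ for $\tau\le0$, $\tau^2/2$ on $[0,2]$, and $2\tau-2$ for $\tau\ge2$. Define

$$
D_{h,i}(\zeta)=c\,\psi(\tau(\zeta))+\alpha_hc^2\,\|\zeta-\tau(\zeta)\zeta^*\|_2^2.
$$

This function is non-negative, convex and continuously differentiable, and it vanishes with its gradient at zero. The function $\tau-\psi(\tau)$ has its unique maximum $1/2$ at $\tau=1$. Hence the gain minus $D_{h,i}$ is at most $c/2$, with equality exactly at $\zeta=\zeta^*$.

**Step 3: the drift.** The current joint policy $z$ is determined by $\pi_k$ and $z^{\rm pre}$, and it has $z^i=\pi_k^i$. Define agent $i$'s drift to be

$$
\sum_{h:\,(h,i)\text{ safe}}\chi_h(z)\,D_{h,i}(p-z^i).
$$

On the support of $\chi_h$, we have

$$
D_{h,i}(p-z^i)\le2z^i(\mathsf{idle})+8\alpha_h\le2\alpha_{h_i}+10\alpha_h.
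$$

The summands have disjoint supports and their suprema tend to zero, so the sum is continuous. For each $z$ at most one summand is active, which gives convexity and the other drift conditions. Starting from $z(\varnothing)$, Step 2 shows by induction that $z_t=z(i_1\dots i_t)$. ∎

### B.4 Necessity

For a non-empty history $h$, let $j(h)$ attain the minimum in Definition 2, and let $q(h)$ be that minimum. On histories of probability zero, take any agent other than the last mover and put $q(h)=0$.

For each $m$ we give a plan that almost surely has finitely many hits on the complement $E_m^c$. As $T\to\infty$, the probability of the event "$E_m^c$ and no hit after move $T$" then tends to $\Pr(E_m^c)$. It suffices to check that the run of Lemma 2 violates $N_m$ on this event.

**The case $m=1$.** If $n=2$, then $q_t=1$ for odd $t$ and there is nothing to prove. For $n\ge3$, use the even game and keep exactly one agent marked. A marked mover leaves its token unchanged. An unmarked mover transfers the mark to $j(h)$, where $h$ includes its own move.

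On $E_1^c$, Lévy's lemma shows that $i_{t+1}=j(i_1\dots i_t)$ only finitely often. An unmarked agent moves in every round. Once this happens after the last such time, there are no further hits. The return of the run tends to zero, which is below every Nash return.

**The cases $m=2,3$.** Allow all tokens, so that a mover can set every mark except its own. We designate some histories that end a round as *chosen*. The mover who completes a history $h$ clears the marks of all other agents, except that it marks $j(h)$ if $h$ is chosen.

Call it an *error* when a chosen $h$ is followed by $j(h)$. Suppose there are finitely many errors. At a sufficiently late change of mover, the new mover is unmarked. From then on, the marked set is $\{j(h)\}$ at chosen histories and is empty otherwise. So there are finitely many hits.

For $m=2$, choose every history that ends a round. On $E_2^c$ there are almost surely finitely many errors. Every limit point of $(\pi_k)$ is a token profile with a marked agent, and is not an NE.

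For $m=3$, choose a history $h$ that ends a round if $q(h)\le2^{-l}$, where $l$ is the number of its chosen proper prefixes. The exposures at chosen histories sum to at most two along any sequence, so there are almost surely finitely many errors. On $E_3^c$, infinitely many prefixes are chosen. Some limit point is then a token profile with a marked agent. ∎

### B.5 Proof of Corollary 1

For Part 1, every possible last mover occurs infinitely often almost surely. Thus $\Pr(E_3)=1$ exactly when, for each possible last mover, all other agents can be first. This is the stated condition. It requires $n-1$ different first movers, and it is met by $n-1$ orders with different first movers and a common last mover.

If $n\ge3$, every agent $j$ satisfies $\Pr(i_{t+1}=j\mid\mathcal F_t)\le1-q_t$, because some agent lies outside $\{j,i_t\}$. The entropy of $\sigma_k$ given the earlier orders is therefore at least $\mathbb E[-\log(1-q_{kn})]\ge\mathbb Eq_{kn}$. Fatou's lemma and the chain rule give Part 2.

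The same inequality bounds the probability of any single sequence by $\prod_t(1-q_t)$. A sequence of positive probability thus has $\sum_tq_t<\infty$, which gives Part 4. In Part 3, $q_{kn}=1/n$ for infinitely many $k$. ∎

## C Proof of Theorem 2

### C.1 The Trust-Region Step

For a mover $i$, let $\Delta(s,a)\ge0$ be the shortfall of $Q_{\pi_k}(s,a,z^{-i})$ from its maximum over $a$.

**Lemma 3.** *Suppose the mover's old policy $\pi^i$ is fully mixed and some shortfall is positive. Then the HATRPO update $p$ is unique and fully mixed, makes the KL constraint tight, and depends continuously on $(\pi^i,\rho,\Delta)$. There is $\lambda>0$ such that, for all $s,a$,*

$$
\frac{\Delta(s,a)}\lambda\le\frac{\pi^i(a|s)}{p(a|s)}\le1+\frac{\Delta(s,a)}\lambda.\tag{4}
$$

*Proof.* The feasible set is compact and convex, and all its members are fully mixed. The objective is linear and non-constant, so the constraint is tight at every optimum. Strict convexity of the constraint gives uniqueness. Since $\pi^i$ is strictly feasible, the feasible set varies continuously with the data, and Berge's maximum theorem gives continuity.

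The Lagrange conditions are

$$
\lambda\,\pi^i(a|s)/p(a|s)=\mu_s+\Delta(s,a),\qquad\lambda\ge0.
$$

If $\lambda=0$, all shortfalls would vanish, so $\lambda>0$. An action of zero shortfall shows that $\mu_s>0$. Since both distributions sum to one, $\mu_s\le\lambda$. This proves (4). ∎

### C.2 The Game

The game is built from the following data, which we specify in Sections C.4 and C.5.

- A finite set of *symbols*. Each symbol carries a profile of even tokens, and every such profile is carried by some symbol.
- Distinct centres $c_v\in\mathbb R$, compact intervals $I_v$ around them, and affine functions $f_v$, one for each symbol $v$.
- A number $\varepsilon>0$.

Put $\ell_v(u)=2c_vu-c_v^2$. We require, for all symbols $b\ne v$ and all $u\in I_v$,

$$
(\ell_v-\ell_b)(u)>0,\qquad|(f_v-f_b)(u)|\le\tfrac12(\ell_v-\ell_b)(u),\qquad|\varepsilon u|\le\tfrac12.\tag{5}
$$

Define $F_{bv}$ on $I_v$ by

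$$
1+\varepsilon F_{bv}(u)=(1+\varepsilon u)\left(1+\frac{(f_v-f_b)(u)}{(\ell_v-\ell_b)(u)}\right).\tag{6}
$$

The actions of each agent are the symbols and $\mathsf{exit}$. Set $\ell_v^1=\ell_v+f_v$, set $\ell_v^i=\ell_v$ for $i\ge2$, and set $\ell^i_{\mathsf{exit}}=0$. Write $\ell_a^i(u)=A_a^iu+B_a^i$. There are four states.

- State $O$ is absorbing and has reward zero.
- State $X$ leads to $O$. Its reward is $-\kappa/2$ if agent 1 exits, and zero otherwise.
- State $Y$ is the same, with agent 2 in place of agent 1.
- At the *hub* $H$, the reward is $R$ from (2). Agent $i$ playing symbol $v$ counts as playing the $i$-th token carried by $v$.

From the hub, the transition probabilities are

$$
P(X|H,a)=\frac14-\eta\sum_i\frac{A^i_{a^i}}\varepsilon,\qquad P(Y|H,a)=\frac14-\eta\sum_i\Big(B^i_{a^i}-\frac{A^i_{a^i}}\varepsilon\Big),
$$

and the remainder goes to $O$. We fix $\eta>0$ so small that both lie in $[0,1/2]$.

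Finally, $d(H)=\delta/L$ for a large number $L$, and the other states share the remaining mass equally. No transition enters $H$, so $\rho_\pi(H)=\delta/L$ for every $\pi$. Also $\rho_\pi(X),\rho_\pi(Y)\le1$.

Write $x=\pi^1(\mathsf{exit}|X)$ and $y=\pi^2(\mathsf{exit}|Y)$. An NE has $x=y=0$, since lowering either probability strictly increases $J$. Its hub policy then induces an NE of the even relay game. By Proposition 1, **every NE has positive return**.

For a fully mixed $\pi$, define $u=u(\pi)$ by $x/y=1+\varepsilon u$. Since $V_\pi(X)=-\kappa x/2$ and $V_\pi(Y)=-\kappa y/2$, we obtain

$$
Q_\pi(H,a)=R(a)-\frac{\gamma\kappa}8(x+y)+Cy\sum_i\ell^i_{a^i}(u),\qquad C=\frac{\gamma\kappa\eta}2>0.\tag{7}
$$

### C.3 One Round of HATRPO

A fully mixed policy is *locked on* a symbol $b$ if

$$
y<e^{-L},\qquad\pi^i(b|H)>1-L^{-2},\qquad\pi^i(\mathsf{exit}|H)<y/L\qquad\text{for all }i.
$$

An order is *safe for $(b,v)$* if each agent is unmarked when its predecessors play $v$ and its successors play $b$.

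Below, all data except $L$ are fixed. Asymptotic notation refers to $L\to\infty$ and is uniform over the policies, symbols and orders under consideration.

**Lemma 4.** *The following holds for all large $L$. Let $\pi$ be locked on $b$, let $u(\pi)\in I_v$ with $v\ne b$, and let the order be safe for $(b,v)$. Then all updates of the round are unique. The resulting policy $\pi'$ depends continuously on $\pi$, is locked on $v$, and satisfies*

$$
y'\le y/2,\qquad u(\pi')=F_{bv}(u(\pi))+o(1).
$$

*Proof.* Both $Q_\pi$ and $\rho_\pi$ stay fixed during the round. We argue by induction along the order. When agent $i$ moves, assume that each predecessor plays $v$ at the hub with probability above $1-L^{-2}$, and has not increased its exit probability there.

**Step 1: the shortfalls.** The other agents exit at the hub with probability below $y/L$. The expectation of $R$ therefore varies by at most $ny/L$ over agent $i$'s symbols. Safety gives $\bar M_i\le nL^{-2}$. By (5) and (7), the unique best action at the hub is $v$, and the other shortfalls there are

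$$
\Delta_a=(1+o(1))\,Cy\,(\ell^i_v-\ell^i_a)(u)=\Theta(y)\quad\text{for symbols }a\ne v,\qquad\Delta_{\mathsf{exit}}=\kappa+o(1).
$$

Away from the hub, the only positive shortfalls are those of $\mathsf{exit}$ at $X$ for agent 1 and at $Y$ for agent 2. They equal $\kappa/2$, and these actions have probability $O(y)$ because $x\le3y/2$. Lemma 3 applies. Let $p$ be the update and $\lambda_i$ its multiplier.

**Step 2: the multiplier.** Dividing the tight constraint by $\rho_\pi(H)$ gives

$$
L=\sum_s\frac{\rho_\pi(s)}{\rho_\pi(H)}\sum_a\pi^i(a|s)\log\frac{\pi^i(a|s)}{p(a|s)}.\tag{8}
$$

Each state's contribution is non-negative, and the entropy of $\pi^i(\cdot|H)$ is $o(1)$. Keeping only the hub, we get

$$
L\ge(1-L^{-2})\log\frac1{p(b|H)}-o(1).
$$

By (4), $1/p(b|H)\ge\Delta_b/\lambda_i$. Hence $\log(\Delta_b/\lambda_i)\le L+o(1)$.

For the opposite bound, put $\Lambda=\log(1+\Delta_b/\lambda_i)$. By (4), actions of zero shortfall contribute at most zero to (8). For an action of shortfall $\Delta>0$, the logarithm in (8) is at most $\Lambda+\log^+(\Delta/\Delta_b)$. The second term is:

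- zero for $b$;
- $O(1)$ for the other symbols at the hub, whose total weight is at most $L^{-2}$;
- $O(\log(1/y))$ for the exits of positive shortfall, whose total weight in (8) is $O(Ly)$.

Therefore

$$
L\le(1+O(Ly))\Lambda+O(L^{-2})+O\big(Ly\log(1/y)\big).
$$

Since $y<e^{-L}$, this gives $\Lambda\ge L-o(1)$. Together, the two bounds show that $\Delta_b/\lambda_i=(1+o(1))e^L$. Thus

$$
\lambda_i=(1+o(1))\,Ce^{-L}y\,(\ell_v^i-\ell_b^i)(u).\tag{9}
$$

By (4) and (9), the probability of every hub action other than $v$ is multiplied by $O(e^{-L})$. This completes the induction along the order.

**Step 3: the new ratio.** Applying (4) at $X$ and $Y$ gives

$$
x'=(1+o(1))\frac{2\lambda_1}\kappa x,\qquad y'=(1+o(1))\frac{2\lambda_2}\kappa y.
$$

In particular, $y'\le y/2$. Dividing these equations and using (6) and (9) gives the formula for $u(\pi')$.

By (5) and (9), $\lambda_i\le(3/2+o(1))\lambda_2$ for every $i$. Consequently,

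$$
\pi'^i(\mathsf{exit}|H)\le\frac yL\cdot\frac{\lambda_i}{\kappa+o(1)}\le\Big(\frac34+o(1)\Big)\frac{y'}L.
$$

So $\pi'$ is locked on $v$. Continuity follows from Lemma 3. ∎

Given a sequence of orders, let $\omega_k$ be the token profile of Proposition 1 after $k$ rounds. If symbols $v_k$ carry $\omega_k$, then $\sigma_k$ is safe for $(v_k,v_{k+1})$. It now suffices to find such symbols, with $v_k\ne v_{k+1}$, and a run satisfying

$$
\pi_k\text{ is locked on }v_k\quad\text{and}\quad u(\pi_k)\in I_{v_{k+1}}\qquad\text{for all }k.\tag{10}
$$

Indeed, Lemma 4 then gives unique updates and $y_k\to0$. All values are $O(y_k)$, so $J(\pi_k)$ increases to zero. By (7), the agent marked by $\omega_k$ can raise the value of the hub by $1-\kappa-o(1)\ge1/2$ by exiting there. The run thus fails with margin $c=\delta/(2L)$.

### C.4 Proof of Part 1

**Step 1: the symbols.** A *station* is a pair consisting of an even token profile, which it carries, and a parity bit. A *bridge* is a triple $(b,\omega,b')$, where $b,b'$ are stations of opposite parity and $\omega$ is the even token profile that the bridge carries. We draw edges

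$$
b\to(b,\omega,b')\to b'.
$$

Every sequence $(\omega_k)$ is carried by a path $(v_k)$ in this graph. Use stations of alternating parity at even times, and the connecting bridges at odd times.

**Step 2: the maps.** Give the $N$ symbols the centres $1,\dots,N$, and let $I_v=[c_v-\frac14,c_v+\frac14]$. For $b\ne v$ and $u\in I_v$,

$$
(\ell_v-\ell_b)(u)=(u-c_b)^2-(u-c_v)^2\ge\tfrac12.
$$

For the stations, let the $f_b$ be distinct constants. For a bridge $v=(b,\omega,b')$, let $f_v$ be the affine function with $f_v(c_v)=f_b$ and $f_v(c_{b'})=f_{b'}$. Scale all these functions by a common positive factor so that their absolute values are at most $1/8$ on $[0,N+1]$.

For every edge $b\to v$, of either kind, $f_v-f_b$ is non-constant and vanishes at $c_v$. Hence there is $\theta\in(0,\frac12]$, common to all edges, such that the fraction in (6) is at most $-\theta$ at one endpoint of $I_v$ and at least $\theta$ at the other.

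Take $\varepsilon=\theta/(2N+2)$. Then (5) holds, and $1\le1+\varepsilon u\le1+\theta/2$ on all the intervals. By (6), $F_{bv}$ is negative at one endpoint of $I_v$ and at least $2N+2$ at the other. Fix $L$ so large that the conclusions of Section C.3 hold, with error below $1/2$ in Lemma 4. The game is now fixed, and it does not depend on the orders.

**Step 3: the initial policy.** Given the orders, choose a path $(v_k)$ carrying $(\omega_k)$. Take a continuous family of policies $\pi_0$ locked on $v_0$, parametrised by $u(\pi_0)\in K_0=I_{v_1}$. Such a family is obtained by varying only agent 1's policy at $X$.

We construct compact intervals $K_0\supseteq K_1\supseteq\cdots$ with the following properties. On $K_k$, the policy $\pi_k$ is continuous in the parameter and locked on $v_k$, and $u(\pi_k)$ maps $K_k$ onto $I_{v_{k+1}}$.

Given $K_k$, Lemma 4 applies throughout it. By Step 2, the continuous function $u(\pi_{k+1})$ takes values on both sides of $I_{v_{k+2}}$. It therefore maps some compact subinterval $K_{k+1}$ onto that interval. Any parameter in the non-empty intersection $\bigcap_kK_k$ gives a run satisfying (10). ∎

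### C.5 Proof of Part 2

We now choose the maps to be contractions. Let $T$ be six times the period of the orders, so that $\omega_{k+T}=\omega_k$, and put $\varphi=2\pi/T$. Use symbols $k\in\mathbb Z/T\mathbb Z$, where $k$ carries $\omega_k$, with the distinct centres

$$
c_k=\cos\big((k+\tfrac14)\varphi\big).
$$

To carry any remaining profiles, add symbols with new centres and $f_v=0$.

The non-zero differences $s_k=c_k-c_{k-1}$ satisfy $s_{k+1}+s_{k-1}=2s_k\cos\varphi$. Define

$$
G_k(u)=s_k^2s_{k+1}+s_k(s_{k+1}-s_{k-1})(u-c_k).
$$

The slopes of these functions telescope to zero over a period. Since $c_{k+T/2}=-c_k$, we also have $G_{k+T/2}(0)=-G_k(0)$. Hence $\sum_{k=1}^TG_k=0$, and $f_k=\varepsilon(G_1+\dots+G_k)$ is well defined modulo $T$. Equation (6) becomes

$$
F_{k-1,k}(u)=u+(1+\varepsilon u)\frac{G_k(u)}{s_k^2+2s_k(u-c_k)}.
$$

At $\varepsilon=0$, the right-hand side sends $c_k$ to $c_{k+1}$, and its derivative there is

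$$
1-\frac{s_{k+1}+s_{k-1}}{s_k}=1-2\cos\varphi\in(-1,0].
$$

Choose intervals $I_v$ centred at $c_v$ with a common small width. Then the first inequality of (5) holds, and these limiting maps send $I_k$ into the interior of $I_{k+1}$. Next, choose $\varepsilon>0$ so small that the inclusions persist and all of (5) holds. Finally, choose $L$ so large that Section C.3 applies and the error in Lemma 4 preserves the inclusions.

By induction, (10) holds with $v_k=k\bmod T$ for every $\pi_0$ that is locked on $0$ and has $u(\pi_0)$ in the interior of $I_1$. These policies form a non-empty open set. ∎
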